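# CRITICAL SCHEDULES FOR METROPOLIS-TYPE RELAXATION AND ANNEALING WITH SINGULAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the penalty can be raised in Metropolis relaxation and annealing when the constraints are analytic equations with arbitrary singularities. The state space is a flat torus and the energy at time $n$ is $\beta_n(U+\theta_nV)$, with $U$ and $V$ real-analytic. We assume that the feasible set $\{V=0\}$ is connected and that the other critical points of $V$ are strict saddles. The proposal is a lazy random walk of step $n^{-s}$, and $\beta_n=\beta_0+\kappa\ln n$, $\beta_n\theta_n=n^\gamma$, with $0<\gamma\leqslant 2s<1$. We construct critical heights $H_1\geqslant H_2\geqslant\cdots$, depending on $(\kappa,\gamma)$, which combine the barriers of $U$ with entropic barriers created by the singularities. If $2s+H_1<1$, the chain approaches its current Gibbs distribution at a polynomial rate. More generally, if no height equals $1-2s$, the number of asymptotic phases of the chain is exactly one plus the number of heights exceeding $1-2s$. In the convergent regime, annealing minimizes $\kappa U+\gamma\rho$ on the feasible set, where $\rho$ is the local real log canonical threshold, and so it can miss the constrained minima of $U$.

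*AMS subject classification:* primary 60J05, 65C05; secondary 32B20. *Keywords:* Metropolis dynamics, constrained simulation, constrained optimization, loss of ergodicity, singularities.

## 1 Introduction

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, let $U,V:\Omega\to\mathbb R_+$, and let $\widetilde\Omega:=\{V=0\}$ be the feasible set. Typically, $V$ is the sum of the squared residuals of a system of equations. We make the following assumptions.

(A.1) $U$ and $V$ are real-analytic, $V$ is nonconstant, and $\widetilde\Omega\neq\emptyset$.

(A.2) $\widetilde\Omega$ is connected, and the Hessian of $V$ has a negative eigenvalue at every critical point outside $\widetilde\Omega$.

No rank or nondegeneracy condition is imposed on $\widetilde\Omega$. Two problems are of interest.

**Problem 1** (relaxation): Sample from the Gibbs distributions with energy $U+\theta V$ at a fixed temperature as $\theta\to+\infty$.

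**Problem 2** (annealing): Find the set $\widetilde\Omega_{\min}$ of minimizers of $U$ on $\widetilde\Omega$.

Given positive sequences $(\beta_n)$, $(\theta_n)$ and $(\varepsilon_n)$, put

$$w_n:=\exp\big(-\beta_n(U+\theta_nV)\big),\qquad \pi_n(dx):=Z_n^{-1}w_n(x)\,dx,$$

where $Z_n$ is the normalizing constant. The chain $(X_n)$ moves from $X_{n-1}=x$ as follows. With probability $2/3$ it stays at $x$. Otherwise it draws $y$ uniformly from the ball $B(x,\varepsilon_n)$ and accepts it with probability $1\wedge w_n(y)/w_n(x)$. We write $P_n$ for this kernel and $\nu_n$ for the law of $X_n$. The control sequences satisfy

(A.3) $\beta_n=\beta_0+\kappa\ln n$, $\ \beta_n\theta_n=n^\gamma$ and $\varepsilon_n=n^{-s}$, where $\beta_0>0$, $\kappa\geqslant0$ and $0<\gamma\leqslant2s<1$.

Relaxation is the case $\kappa=0$ and annealing is the case $\kappa>0$. The choice $s=\gamma/2$ matches the step to the width of $\pi_n$ across a regular constraint. Since $\widetilde\Omega$ is a null set, the appropriate notion of convergence is

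$$\lim_{n\to+\infty}\ \sup_{\nu_0}\|\nu_n-\pi_n\|_{\rm Var}=0. \tag{1.1}$$

On finite spaces, such algorithms go back to Geman and Geman (1987) and Yao (2000). Robini, Bresler and Magnin (2002) proved convergence for schedules $\beta_n\theta_n=\zeta\ln(n+c_1)+c_2$ with $\zeta h_V<1$. Here $h_V$ is the critical height of $V$ in the sense of Holley and Stroock (1988); see also Hajek (1988). They set aside the case $h_V=0$. Under (A.2) all sublevel sets of $V$ are connected, so this is exactly our case. In continuous space it is far from trivial, because the neighborhood of $\widetilde\Omega$ that carries $\pi_n$ shrinks at different rates in different places.

Several works deal with degenerate energies in continuous space. The exponential order of the small eigenvalues is given by Holley, Kusuoka and Stroock (1989) and by Le Peutrec, Nier and Viterbo (2020). Prefactors for particular classes of critical points are due to Assal, Bony and Michel (2022), Avelin, Julin and Viitasaari (2022) and Delande (2024). Beskos *et al.* (2018) analyze Metropolis chains near a smooth ridge. The closest works are those of Larsson (2026), on Langevin dynamics along an analytic zero set, and of Wang and Zhu (2026a,b), on singular wells separated by an energy barrier and their selection under logarithmic cooling. We know of no published result locating the critical penalty schedule for a connected singular feasible set.

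We shall construct numbers $H_1\geqslant H_2\geqslant\cdots\geqslant0$, depending on $U$, $V$, $\kappa$ and $\gamma$, of which only finitely many are nonzero. Our main result, Theorem 4.1, states that (1.1) holds at a polynomial rate when

$$2s+H_1(\kappa,\gamma)<1.$$

It also describes what happens beyond this threshold. Provided no $H_j$ equals $1-2s$, each height above $1-2s$ adds exactly one asymptotic phase to the chain, so that (1.1) fails. The equality cases, and steps larger than (A.3) allows, are not treated.

Two consequences contrast with the finite theory. First, relaxation can lose ergodicity although $U$ is constant and $\widetilde\Omega$ is a circle. Second, annealing can satisfy (1.1) and still converge to points that are not even stationary for the constrained problem.

Section 2 proves a convergence criterion and its converse for slowly varying reversible chains on a general state space. Section 3 supplies the required eigenvalue estimates, by moving paths with the flows of a Lipschitz stratification. Section 4 contains the main theorem, its corollaries and an example. Throughout, $c$ and $C$ are positive constants that do not depend on time and may change from line to line.

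## 2 General results

In this section $(\Omega,dx)$ is any finite measure space, the $w_n$ are bounded positive functions, and $P_n$ is a Markov kernel reversible for $w_n(x)\,dx$. We define $Z_n$ and $\pi_n$ as above. We write $w_n(A)$ for the measure of $A$ and $\|\cdot\|_n$ for the norm of $L^2(w_n)$. The Dirichlet form is $Q_n(f,h):=\int f\,(h-P_nh)\,w_n$, and $Q_n(f):=Q_n(f,f)$. Put

$$g_n:=w_{n-1}/w_n-1,\qquad \sigma_n:=(\ln n)^2/n .$$

We assume the following.

(G.1) $P_n(x,dy)=u_n(x)\delta_x(dy)+p_n(x,y)w_n(y)\,dy$, with $2/3\leqslant u_n\leqslant1-c$ and $0\leqslant p_n\leqslant e^{Cn}$.

(G.2) $0\leqslant g_n\leqslant C$ and $\int g_n^2\,d\pi_n\leqslant C\sigma_n^2$ for $n\geqslant2$, and $Q_n\leqslant CQ_m$ for $m\leqslant n\leqslant2m$.

(G.3) $\int g_nf^2w_{n-1}\leqslant C\sigma_n\|f\|_{n-1}^2+Q_{n-1}(f)$ for all $f$ and all large $n$.

By (G.1), the spectrum of $P_n$ lies in $[1/3,1]$. Moreover, $I-P_n$ has norm at most $2/3$ on finite signed measures, so $P_n$ is invertible on them.

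Let $|\nu|$ denote the total variation norm of a signed measure. If $\nu_n=\nu_0P_1\cdots P_n$, then $|\nu_n|$ is nonincreasing and its limit is a seminorm of $\nu_0$. The *number of phases* is the dimension of the quotient of the signed measures by the null space of this seminorm. It equals one exactly when the laws issued from any two initial distributions merge in variation.

Let $0=\lambda_{n,0}\leqslant\lambda_{n,1}\leqslant\cdots$ be the min–max values of $Q_n(f)/\|f\|_n^2$. Let $\Lambda_{n,j}$ be the infimum of $\max_iQ_n(\psi_i)/\|\psi_i\|_n^2$ over nonzero nonnegative functions $\psi_0,\dots,\psi_j$ with disjoint supports. Here and below, the support of $\psi$ means the set $\{\psi\ne0\}$.

**Theorem 2.1** *Assume* (G.1)–(G.3).

(i) *If $0<\alpha<1$ and $\lambda_{n,1}\geqslant n^{-\alpha}$ for large $n$, then $\sup_{\nu_0}\|\nu_n-\pi_n\|_{\rm Var}=O(n^{\alpha-1}\ln^2n)$.*

(ii) *If $J\geqslant1$, $\eta>0$, and*

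$$\Lambda_{n,J}\leqslant n^{-1-4\eta},\qquad\lambda_{n,J+1}\geqslant n^{-1+4\eta}$$

*for large $n$, then the chain has exactly $J+1$ phases.*

Part (i) adapts the chi-square recursion of Robini *et al.* (2002), with (G.3) in place of a pointwise bound on $g_n$. Part (ii) is its converse. For finite annealing chains, the tail events were described by Niemiro and Pokarowski (1995). We first establish two lemmata. Put $N_n(f):=\|f\|_n^2+Q_n(f)$.

**Lemma 2.1** *For every $h$, we have $N_n(P_nh)+Q_n(P_nh)\leqslant\|h\|_n^2$. If $\nu_{n-1}=f_{n-1}w_{n-1}$, then $\nu_n=f_nw_n$ with $f_n=P_n[(1+g_n)f_{n-1}]$, and for large $n$*

$$N_n(f_n)+Q_n(f_n)\leqslant(1+C\sigma_n)N_{n-1}(f_{n-1}). \tag{2.1}$$

*Proof.* The first claim follows from the spectral theorem, since $p^2+2p^2(1-p)\leqslant1$ on $[0,1]$. The formula for $f_n$ expresses reversibility. Finally, $\|(1+g_n)f\|_n^2=\int(1+g_n)f^2w_{n-1}$, and (G.3) applies. □

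**Lemma 2.2** *Let $\psi\geqslant0$ be nonzero, with $Q_n(\psi)\leqslant\delta\|\psi\|_n^2$ for some $\delta>0$. There are functions $\phi,\chi$ with values in $[0,1]$, supported in $\{\psi>0\}$, such that $\chi=1$ on $\{\phi>0\}$ and*

$$M:=w_n(\phi=1)>0,\qquad w_n(\chi>0)\leqslant CM,\qquad Q_n(\phi)+Q_n(\chi)\leqslant C\delta M .$$

*Proof.* We use Maz'ya's truncation. For $k\in\mathbb Z$, let $\psi_k=1\wedge(2^{-k}\psi-1)^+$ and $A_k=w_n(\psi\geqslant2^k)$. The $\psi_k$ are nondecreasing functions of $\psi$ and $\sum2^k\psi_k=\psi$. Hence $\sum4^kQ_n(\psi_k)\leqslant Q_n(\psi)$. Also $\sum4^kA_k\asymp\|\psi\|_n^2$. Therefore

$$\sum_k4^k\Big[\delta^{-1}\big(Q_n(\psi_k)+Q_n(\psi_{k-1})\big)+A_{k-1}\Big]\leqslant C\sum_k4^kA_{k+1}.$$

For some $k$ with $A_{k+1}>0$, the bracket is thus at most $CA_{k+1}$. Take $\phi=\psi_k$ and $\chi=\psi_{k-1}$. □

*Proof of Theorem 2.1.* By (G.1) and (G.2), for any initial distribution,

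$$\nu_k=(\text{a measure of mass}\leqslant(1-c)^k)+(\text{a measure with }w_k\text{-density}\leqslant e^{Ck}). \tag{2.2}$$

(i) Suppose first that $\nu_k$ has a bounded density, with $k$ large. For $n\geqslant k$, let $e_n$ be the $w_n$-density of $\nu_n-\pi_n$, and let $\xi_n:=(Z_nN_n(e_n))^{1/2}$. Then $|\nu_n-\pi_n|\leqslant\xi_n$, and $Q_n(e_n)\geqslant\frac12\lambda_{n,1}N_n(e_n)$.

The chi-square contrast of $\pi_{n-1}$ with respect to $\pi_n$ is at most $\int g_n^2\,d\pi_n$. Apply Lemma 2.1 to the two terms of

$$\nu_n-\pi_n=(\nu_{n-1}-\pi_{n-1})P_n+(\pi_{n-1}-\pi_n)P_n .$$

Since $Z_n\leqslant Z_{n-1}$, we get

$$(1+\tfrac12n^{-\alpha})^{1/2}\,\xi_n\leqslant(1+C\sigma_n)\xi_{n-1}+C\sigma_n .$$

Hence $\xi_n\leqslant(1-\frac18n^{-\alpha})\xi_{n-1}+C\sigma_n$, which gives

$$\xi_n\leqslant C\xi_k\exp\big(-c(n^{1-\alpha}-k^{1-\alpha})\big)+Cn^\alpha\sigma_n .$$

In general, take $k=\lceil\ln^2n\rceil$ and apply this bound to the second term of (2.2), normalized.

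(ii) *There are at most $J+1$ phases.* By (2.2), the measures that acquire a bounded density at some time form a dense subspace of the quotient. It suffices to show that any $J+2$ of them have a nontrivial combination tending to zero.

Evaluate $N_n$ and $Q_n$ on the densities of such combinations, and regard them as quadratic forms on $\mathbb R^{J+2}$. We may assume that $N_n$ is nondegenerate. By min–max, $Q_n\geqslant\frac12\lambda_{n,J+1}N_n$ at some nonzero vector. So (2.1) gives

$$(1+\tfrac12\lambda_{n,J+1})\det N_n\leqslant\det(N_n+Q_n)\leqslant(1+C\sigma_n)^{J+2}\det N_{n-1}.$$

Thus $\det N_n\to0$, and there are unit vectors $b_n$ with $N_n(b_n)\to0$. At time $n$, the combination with coefficients $b_n$ has total variation norm at most $(Z_1N_n(b_n))^{1/2}$. Since total variation is nonincreasing, any limit point of $(b_n)$ gives the required combination.

*There are at least $J+1$ phases.* For each large $m$, Lemma 2.2 with $\delta=2m^{-1-4\eta}$ provides triples $(\phi_i,\chi_i,M_i)$, $0\leqslant i\leqslant J$, such that the sets $G_i=\{\chi_i>0\}$ are disjoint. Let $E_m$ be the span of the measures $\phi_iw_m$. We show that the chain carries $E_m$ almost isometrically to a later space $E_n$.

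Put $\ell=\lceil1/\sigma_m\rceil$. Let $f^i_k$ be the density at time $k$ issued from $f^i_m=\phi_i$. By (2.1),

$$\|f_n^i\|_n^2+\sum_{m<k\leqslant n}Q_k(f_k^i)\leqslant CM_i\qquad(m\leqslant n\leqslant m+2\ell). \tag{2.3}$$

At step $k$, the integral of $\chi_i$ changes by $-Q_k(P_k^{-1}f_k^i,\chi_i)$. This is at most $3Q_k(f^i_k)^{1/2}Q_k(\chi_i)^{1/2}$ in absolute value. At time $m$ the integral equals the total mass. By (2.3), (G.2) and the Cauchy–Schwarz inequality,

$$\int_{\Omega\setminus G_i}f_n^i\,w_n\leqslant CM_i\,m^{-2\eta}\qquad(m\leqslant n\leqslant m+2\ell). \tag{2.4}$$

By (2.3), we can choose $n\in(m+\ell,m+2\ell]$ such that $Q_n(f_n^i)\leqslant CM_i\sigma_m$ for all $i$. Let $\phi_l'$ and $M_l'$ be the functions and masses that define $E_n$. Let $\Pi$ be the spectral projection of $I-P_n$ on $[0,\lambda_{n,J+1})$. Its rank is at most $J+1$, and

$$\|f_n^i-\Pi f_n^i\|_n^2\leqslant CM_i\,m^{-3\eta},\qquad\|\phi'_l-\Pi\phi'_l\|_n^2\leqslant Cm^{-8\eta}\|\phi_l'\|_n^2 .$$

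The $J+1$ functions $\phi_l'$ are orthogonal. So $\Pi$ maps their span onto its range, and every unit vector of that range lies within $Cm^{-4\eta}$ of their span. Consequently there are coefficients $b_l$ such that

$$\Big\|f_n^i-\sum_lb_l\phi_l'\Big\|_n^2\leqslant CM_i\,m^{-3\eta},\qquad b_l^2M_l'\leqslant CM_i .$$

To pass to total variation, discard the indices $l$ with $M_l'>m^\eta M_i$. For these, $|b_l|\leqslant Cm^{-\eta/2}$. Let $G'$ be the union of $G_i$ and the supports of the remaining $\phi_l'$, so that $w_n(G')\leqslant Cm^\eta M_i$. There are three contributions to the $L^1(w_n)$ error.

- On $G'$, the $L^2$ error contributes at most $CM_im^{-\eta}$.
- The supports of the discarded terms meet $G'$ only in $G_i$, where they contribute at most $CM_im^{-\eta/2}$.
- Outside $G'$, the remaining terms vanish and (2.4) applies.

Thus $f_n^iw_n$ is within $CM_im^{-\eta/2}$ of $E_n$. Now $|\phi_iw_m|\geqslant M_i$, and the $G_i$ are disjoint. Using (2.4) again, we see that every $\omega\in E_m$ evolves into a measure $\omega'$ at time $n$ with

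$$|\omega'|\geqslant(1-Cm^{-\eta/2})|\omega|,\qquad{\rm dist}(\omega',E_n)\leqslant Cm^{-\eta/2}|\omega| .$$

Replace $\omega'$ by a nearest element of $E_n$ and repeat. The successive times $m=n_0<n_1<\cdots$ satisfy $n_{k+1}-n_k\geqslant n_k/\ln^2n_k$. Hence $\sum_kn_k^{-\eta/2}\to0$ as $m\to+\infty$. Errors do not grow in total variation. So, for large $m$, every $\omega\in E_m$ keeps at least half of its norm forever. Since the kernels are invertible, $E_m$ is the image of a $(J+1)$-dimensional space of measures at time $0$. □

## 3 Geometric bounds for eigenvalues near a singular feasible set

We return to the torus and assume (A.1) and (A.2). Fix $\kappa\geqslant0$ and $\gamma>0$. For a large real $t$, put

$$L=\ln t,\qquad\vartheta=t^\gamma,\qquad w=\exp\big(-(\beta_0+\kappa L)U-\vartheta V\big),$$

$$\|f\|^2=\int f^2w,\qquad\mathcal E(f)=\int|\nabla f|^2w .$$

Let $0=\mu_0<\mu_1(t)\leqslant\mu_2(t)\leqslant\cdots$ be the eigenvalues of $\mathcal E$. We write $A\preceq B$ for $A\leqslant CL^CB$.

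Our estimates combine the path method of Diaconis and Stroock (1991) with the duality between paths and metrics that underlies extremal length (Duffin (1962)). The main task is to spread a single path over as large a volume as the constraints allow.

### 3.1 Notation and preliminaries

We identify $\Omega$ with $(S^1)^d\subset\mathbb R^{2d}$. *Definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$, which contains the compact subanalytic sets and the exponential function. We use four known results.

(F.1) A bounded definable function of $t$ has a limit at $+\infty$. In a definable family of sets, the number of connected components is bounded, and the relation of lying in the same component is definable. If a member of the family lies in a ball of radius $r$, any two points of one component are joined in it by a path of length at most $Cr$. See van den Dries and Miller (1996) and Yomdin and Comte (2004).

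(F.2) If $A$ is compact subanalytic of dimension at most $i$, its intersection with any ball of radius $r$ is covered by $C(r/r')^i$ balls of radius $r'\leqslant r$ (Yomdin and Comte (2004), Chapter 5).

(F.3) Each zero of $V$ has a neighborhood $O$ and a proper analytic map $\psi$ from a $d$-manifold onto $O$, which is an isomorphism over $O\setminus\widetilde\Omega$, with the following property. Each point of $\psi^{-1}(\widetilde\Omega)$ is the center of a chart in which $V\circ\psi=y^p$ and $|\det D\psi|=b(y)|y^q|$, where $p\neq0$ and $q$ are multi-indices and $b$ is smooth and positive. This is Hironaka's theorem; see Watanabe (2009), Chapter 2.

(F.4) A compact subanalytic set $Y$ of dimension $d$ has a Lipschitz stratification in the sense of Mostowski (1985); see Parusiński (1994), and Parusiński (1988, Proposition 1.5) for the form used here. This is a filtration $Y=Y^d\supset\cdots\supset Y^0\supset Y^{-1}=\emptyset$ by compact subanalytic sets, where each $Y^i\setminus Y^{i-1}$ is empty or a smooth $i$-manifold, with the following extension property. Call a vector field *stratified* if it is tangent to these manifolds. If $Y^{i-1}\subset A\subset Y^i$, every stratified field on $A$ that is $1$-Lipschitz and bounded by $1$ extends to a $C$-Lipschitz stratified field on $Y^i$.

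Apply (F.4) to the union $Y\subset\mathbb R^{2d+1}$ of the graph of $V$ and $\Omega\times\{0\}$. Put $r_i(z)=1\wedge{\rm dist}(z,Y^{i-1})$, and write $r_i(x)$ for $r_i(x,V(x))$ when $x\in\Omega$. Then $r_1\geqslant\cdots\geqslant r_d\geqslant r_{d+1}=0$ on $Y$. Define

$$v(x)=\prod_{i=1}^d\big(r_i(x)+\vartheta^{-1}\big),\qquad M=vw,\qquad D(x,y)=\inf_\Gamma\int_\Gamma M^{-1/2}\,|dz| ,$$

where $\Gamma$ ranges over the rectifiable paths from $x$ to $y$. We call the integral the *cost* of $\Gamma$. One may think of $M(x)$ as the mass of the region that resembles $x$, and of $D^2$ as a resistance. Let $K=\{\vartheta V\leqslant L^3\}$ and $K'=\{\vartheta V\leqslant2L^3\}$, and put

$$T_j(t)=\max_{x_0,\dots,x_j\in K}\ \min_{i\neq k}\ \big(M(x_i)\wedge M(x_k)\big)\,D(x_i,x_k)^2 .$$

For $x,y\in\widetilde\Omega$, let $U(x,y)$ be the least $u$ such that $x$ and $y$ lie in one component of $\widetilde\Omega\cap\{U\leqslant u\}$. The ordinary critical heights of $U$ on $\widetilde\Omega$ are

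$$h_j=\sup_{x_0,\dots,x_j\in\widetilde\Omega}\ \min_{i\ne k}\big[U(x_i,x_k)-U(x_i)\vee U(x_k)\big].$$

**Theorem 3.1** *Assume* (A.1) *and* (A.2). *For each $j\geqslant1$, the limit*

$$H_j(\kappa,\gamma):=\lim_{t\to+\infty}\frac{\ln(1+T_j(t))}{\ln t} \tag{3.1}$$

*exists, and $1+1/\mu_j(t)=t^{H_j+o(1)}$. The $H_j$ are homogeneous of degree one in $(\kappa,\gamma)$, nonincreasing in $j$, and zero for large $j$. Moreover,*

$$|H_j(\kappa,\gamma)-\kappa h_j|\leqslant d\gamma . \tag{3.2}$$

In particular, $H_j$ does not depend on the stratification. The proof occupies the next three subsections.

### 3.2 Localization and random displacements

**Lemma 3.1** *For $f\in C^1(\Omega)$, we have $\vartheta\int Vf^2w\leqslant C\big(L^2\|f\|^2+\mathcal E(f)\big)$. Hence, for large $t$,*

$$\|f\|^2\leqslant2\int_Kf^2w+\mathcal E(f). \tag{3.3}$$

*Proof.* On replacing $f$ by $f\exp(-(\beta_0+\kappa L)U/2)$, it suffices to prove

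$$\vartheta\int Vf^2e^{-\vartheta V}\leqslant C\int(f^2+|\nabla f|^2)e^{-\vartheta V}.$$

By compactness, it is enough to bound the left side over a neighborhood of each point. Let $\chi\geqslant0$ denote a smooth cutoff. For a vector field $\zeta$, integration by parts gives

$$\int F^2(\vartheta\,\zeta V-{\rm div}\,\zeta)\,e^{-\vartheta V}=2\int F\,(\zeta F)\,e^{-\vartheta V}. \tag{3.4}$$

Near a noncritical point, take $F=f$ and $\zeta=\chi\nabla V$.

Near an infeasible critical point, choose a unit vector $e$ with $\partial_e^2V\leqslant-c$. Take $F=\chi f$ and $\zeta=(\partial_eV)e$. Since

$$2F\,\partial_eV\,\partial_eF\leqslant\vartheta F^2(\partial_eV)^2+\vartheta^{-1}|\nabla F|^2,$$

we get $c\vartheta\int F^2e^{-\vartheta V}\leqslant\int|\nabla F|^2e^{-\vartheta V}$.

Near a feasible point, cover its preimage under $\psi$ by finitely many charts from (F.3). In each chart choose $i$ with $p_i>0$. Use (3.4) for the measure $b|y^q|\,dy$, with $F=f\circ\psi$ and $\zeta=\chi y_i\partial_i$. The divergence of $\zeta$ for this measure is bounded. Also $\zeta(V\circ\psi)=p_i\chi\,V\circ\psi$ and $|\zeta F|\leqslant C|\nabla f|\circ\psi$. Summing over the charts and changing variables gives the bound. □

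**Lemma 3.2** $\int_\Omega dx/v(x)\preceq1$.

*Proof.* Let $1=\delta_0\geqslant\delta_1\geqslant\cdots\geqslant\delta_d>0$. By (F.2), the points of a ball of radius $\delta_{i-1}$ at which $r_i\leqslant\delta_i$ are covered by $C(\delta_{i-1}/\delta_i)^{i-1}$ balls of radius $\delta_i$. So the set $\{x:r_i(x)\leqslant\delta_i\text{ for all }i\}$ has volume at most

$$C\,\delta_d^d\prod_{i=1}^d(\delta_{i-1}/\delta_i)^{i-1}=C\,\delta_1\cdots\delta_d .$$

Now sum over the $O(L^d)$ dyadic choices of the $\delta_i$ between $\vartheta^{-1}$ and $1$. □

**Lemma 3.3** *There is a random family $(\Xi^u)_{0\leqslant u\leqslant1}$ of homeomorphisms of $\Omega$, from $\Xi^0={\rm id}$ to $\Xi:=\Xi^1$, such that*

(a) *each $\Xi^u$ is $C$-bi-Lipschitz, and the paths $u\mapsto\Xi^u(x)$ have speed at most $C$;*

(b) *$v(\Xi^ux)\asymp v(x)$ and $w(\Xi^ux)\asymp w(x)$ for $x\in K'$;*

(c) *for every $x$, the law of $\Xi(x)$ has a density $\preceq1/v(x)$.*

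*Proof.* For $q\in Y^i\setminus Y^{i-1}$, let $\Pi_q$ be the orthogonal projection on the tangent space at $q$. Consider the field that vanishes on $Y^{i-1}$ and equals $r_i(q)e$ at $q$, where $e$ is a unit tangent vector. Extending it by (F.4) shows that

$$\|\Pi_q-\Pi_{q'}\|\leqslant C|q-q'|/r_i(q)\qquad(q'\in Y^i\setminus Y^{i-1}).$$

Let $(e_k)$ be the standard basis of $\mathbb R^{2d+1}$. It follows that $q\mapsto r_i(q)\Pi_qe_k$, extended by zero on $Y^{i-1}$, is Lipschitz on $Y^i$. Extend it to a Lipschitz stratified field on $Y$, and then to a Lipschitz field $\zeta_{i,k}$ on $\mathbb R^{2d+1}$. If $Y^i$ is empty, put $\zeta_{i,k}=0$. On $Y$ we have $|\zeta_{i,k}|\leqslant Cr_i$.

By uniqueness for ordinary differential equations and induction on the dimension, the flows of these fields preserve every $Y^l$. Over a time $\tau$ they therefore change each $r_l$ by a factor of at most $e^{C\tau}$.

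The fields are tangent to the graph of $V$ and to $\Omega\times\{0\}$ on dense subsets of these manifolds, hence everywhere on them. In particular their last component vanishes on $\Omega\times\{0\}$, so it is $O(V(x))$ at $(x,V(x))$. Thus the flows induce bi-Lipschitz maps of $\Omega$ that change $V$ by a factor of at most $e^{C\tau}$.

Take $\tau=L^{-3}$. Run all the flows one after the other, in *decreasing* order of $i$ from $d$ to $1$, for independent times that are uniform in $[0,\tau]$. Call the resulting map $\Phi$. Then translate $\Omega$ by an independent uniform vector of length at most $\vartheta^{-1}$. This defines $(\Xi^u)$. Points move by at most $C\tau$, and (a) and (b) follow.

For (c), fix $z=(x,V(x))$ and write $r_i=r_i(z)$. Up to the end of the flow of $\zeta_{i,k}$, the moving point stays within $C\tau r_i$ of $z$. The later flows differ from the identity by $C\tau$-Lipschitz maps. Hence, if the flow times are changed by amounts $b_{i,k}$, the point $\Phi(z)$ changes by

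$$\sum b_{i,k}\,\zeta_{i,k}(z)+O\Big(\tau\sum|b_{i,k}|\,r_i\Big). \tag{3.5}$$

We now select one field for each $l$ with $r_l>0$, in increasing order of $l$. Let $E$ be the span at $z$ of the $l-1$ fields already selected. Fix a small constant $\epsilon$, and let $i\geqslant l$ be the first index with $r_{i+1}\leqslant\epsilon r_i$. Then $\epsilon^dr_l\leqslant r_i\leqslant r_l$. A point $q$ of $Y^i$ nearest to $z$ satisfies $|z-q|\leqslant\epsilon r_i$ and $r_i(q)\geqslant(1-\epsilon)r_i$. Since $\dim E<i$, we have $\sum_k{\rm dist}(\Pi_qe_k,E)^2\geqslant1$. So for some $k$,

$${\rm dist}(\zeta_{i,k}(z),E)\geqslant\big((1-\epsilon)(2d+1)^{-1/2}-C\epsilon\big)r_i\geqslant cr_l .$$

We select this field. Its length at $z$ is at most $Cr_l$.

The selected vectors, divided by the corresponding $r_l$, are bounded and uniformly independent. By (3.5), changing only their times, by amounts $b_l$, moves $\Phi(z)$ by at least $c\sum|b_l|r_l$. Condition on the other times. It follows that $\Phi(x)$ lies in a given ball of radius $\vartheta^{-1}$ with probability at most $C\prod_l\big(1\wedge(\tau\vartheta r_l)^{-1}\big)$. The density of $\Xi(x)$ is at most $C\vartheta^d$ times this, hence at most $C\tau^{-d}/v(x)$. □

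### 3.3 Matching upper and lower bounds

**Proposition 3.1** (i) *There is a subspace of $C^1(\Omega)$ of codimension at most $j$ on which $\|f\|^2\preceq(1+T_j)\,\mathcal E(f)$.*

(ii) *If $T_j$ exceeds a suitable constant, there are $j+1$ nonzero nonnegative Lipschitz functions with disjoint supports such that $\mathcal E(f_i)\preceq\|f_i\|^2/T_j$.*

*Proof.* (i) Each component of a sublevel set of $V$ contains a local minimum of $V$. By (A.2), all sublevel sets are therefore connected. By (F.1), $D\leqslant t^Ce^{L^3/2}$ on $K\times K$. A path that starts in $K$ and leaves $K'$ costs at least $c\vartheta^{-1}e^{L^3}$. So nearly optimal paths between points of $K$ stay in $K'$.

Put $Sf(x)=\mathbb E f(\Xi x)$. For $z\in K'$, parts (b) and (c) of Lemma 3.3 give

$$\mathbb E|\nabla f|^2(\Xi z)\preceq\mathcal E(f)/M(z).$$

Integrating $\nabla f$ along the image under $\Xi$ of a nearly optimal path, we obtain

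$$|Sf(x)-Sf(y)|^2\preceq D(x,y)^2\,\mathcal E(f)\qquad(x,y\in K). \tag{3.6}$$

Also $|f(x)-f(\Xi x)|^2\leqslant C\int_0^1|\nabla f|^2(\Xi^ux)\,du$. A change of variables gives

$$\int_K(f-Sf)^2w\leqslant C\,\mathcal E(f). \tag{3.7}$$

Choose centers successively. Each new center maximizes $M$ among the points $x\in K$ such that $M(x)D(x,x_i)^2\geqslant1+T_j$ for all previous centers $x_i$. The values of $M$ at the centers are nonincreasing. By the definition of $T_j$, the procedure stops after at most $j$ centers. Every $x\in K$ then has a center $x_i$ with $D(x,x_i)^2\leqslant(1+T_j)/M(x)$.

If $Sf$ vanishes at all the centers, (3.6) and Lemma 3.2 yield

$$\int_K(Sf)^2w\preceq(1+T_j)\,\mathcal E(f)\int\frac{dx}v\preceq(1+T_j)\,\mathcal E(f).$$

We conclude with (3.7) and (3.3).

(ii) Let $x_0,\dots,x_j$ attain $T_j$. Put

$$R_i=\tfrac12\big(T_j/M(x_i)\big)^{1/2},\qquad f_i=\big(R_i-D(x_i,\cdot)\big)^+ .$$

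The supports are disjoint because $D(x_i,x_k)\geqslant R_i+R_k$. Since $|\nabla f_i|\leqslant M^{-1/2}$, we have $\mathcal E(f_i)\leqslant\int dx/v\preceq1$.

By Lemma 3.3, $D(x_i,\Xi x_i)\leqslant CM(x_i)^{-1/2}$, which is at most $R_i/2$ when $T_j$ is large. The possible values of $\Xi x_i$ fill a set of volume $\succeq v(x_i)$, on which $w\asymp w(x_i)$. Hence $\|f_i\|^2\succeq R_i^2M(x_i)=T_j/4$. □

### 3.4 Existence of the critical heights

The distance $D$ need not be definable, but it can be approximated by definable functions. For unweighted distances, compare Kurdyka and Orro (1997).

**Lemma 3.4** *For each $\eta>0$ there is a function $D_\eta$, definable in $(t,x,y)$, such that $cD\leqslant D_\eta\leqslant Ct^\eta D$ for large $t$. The constants may depend on $\eta$.*

*Proof.* Call $(z,z')$ an *$R$-link* if, for some closed ball $B$ of some radius $r$, both points lie in one component of $B\cap\{M^{-1/2}\leqslant R/r\}$. By (F.1), this relation is definable and implies $D(z,z')\leqslant CR$.

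We show that the ends of a path $\Gamma$ of cost at most $R$ are joined by at most $p(\eta)$ links with parameter $Ct^\eta R$. We can then define $D_\eta(x,y)$ as the infimum of the $R'$ for which $p(\eta)$ $R'$-links join $x$ to $y$.

Let $\delta_k=t^{-k\eta}\,{\rm diam}\,\Omega$. We prove by downward induction on $k$ that a bounded number of links suffices for every subpath of $\Gamma$ lying in a ball $B$ of radius $\delta_k$.

For $k=\lceil\gamma/\eta\rceil+1$ we have $\delta_k\leqslant\vartheta^{-1}$, so $M$ is constant on $B$ up to a bounded factor. On a subpath of length $r$ we then have $M^{-1/2}\leqslant CR/r$, and one link suffices.

For smaller $k$, let $A=B\cap\{M^{-1/2}\leqslant R/\delta_{k+1}\}$. Any two points of one component of $A$ form a $t^\eta R$-link. Follow the subpath, and whenever it meets a component of $A$, jump to its last visit to that component. By (F.1), this uses a bounded number of links and leaves a bounded number of pieces. The interiors of these pieces avoid $A$, so their lengths are at most $\delta_{k+1}$. The induction hypothesis applies to them. □

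*Proof of Theorem 3.1.* We first bound $T_j$ from above. By Łojasiewicz's gradient inequality, the gradient descent of $V$ joins each $x\in K$ to a point $x'\in\widetilde\Omega$ by a path whose length is $o(1)$, uniformly in $x$. Since $\vartheta^{-d}\leqslant v\leqslant2^d$,

$$M(x)D(x,x')^2\leqslant t^{d\gamma+o(1)},\qquad M(x)\leqslant t^{-\kappa U(x')+o(1)}.$$

By (F.1), $D(x',y')^2\leqslant Ct^{d\gamma+\kappa U(x',y')}$. Therefore $T_j\leqslant t^{\kappa h_j+d\gamma+o(1)}$.

Next, let $x\ne y$ be fixed feasible points. Nearly optimal paths between them lie in $K'$, so their Hausdorff limits are connected subsets of $\widetilde\Omega$. Hence they reach the level $U(x,y)-o(1)$. Considering a subpath of length $1/L$ at that level, we find $D(x,y)^2\geqslant t^{\kappa U(x,y)-o(1)}$. Also $M(x)\geqslant ct^{-d\gamma-\kappa U(x)}$. Therefore $1+T_j\geqslant t^{\kappa h_j-d\gamma-o(1)}$.

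Now replace $D$ by $D_\eta$ in the definition of $T_j$. The ratio in (3.1) becomes a bounded definable function, so it converges. The replacement changes the ratio by at most $2\eta+o(1)$. Since $\eta$ is arbitrary, the limit (3.1) exists, and the bounds above give (3.2). The formula for $\mu_j$ follows from Proposition 3.1 and the min–max principle. It implies monotonicity in $j$, and the substitution $t\mapsto t^a$ gives homogeneity.

It remains to show that $H_j=0$ for large $j$. If $x$ and $y$ lie in one component of $\{M\geqslant M(x)\wedge M(y)\}$, then $(M(x)\wedge M(y))D(x,y)^2\leqslant C$ by (F.1). Suppose that $T_j$ exceeds this constant and is attained at $x_0,\dots,x_j$. The components of the sets $\{M\geqslant M(x_i)\}$ that contain the respective $x_i$ are then pairwise disjoint. Each of them contains a component of $\{M\geqslant a\}$ for some local maximum value $a$ of $M$. These values form a countable definable set, so their number is bounded uniformly in $t$ by (F.1). Hence $j$ is bounded. □

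## 4 Critical schedules for relaxation and annealing

We now assume (A.1)–(A.3) and use Section 3 with $t=n$, so that $w=w_n$. The Dirichlet form of the Metropolis kernel is

$$Q_n(f)=\frac1{6\,{\rm vol}\,B(0,\varepsilon_n)}\iint_{|x-y|\leqslant\varepsilon_n}\big(f(x)-f(y)\big)^2\,\big(w(x)\wedge w(y)\big)\,dx\,dy .$$

### 4.1 Bounds for the Metropolis kernels

For related comparisons, see Diaconis, Lebeau and Michel (2011) and Andrieu *et al.* (2024). Here $w$ may vary greatly within one step, so we average in the direction in which it increases.

**Lemma 4.1** *For Lipschitz $f$, we have $Q_n(f)\leqslant C\varepsilon_n^2\,\mathcal E(f)$. There is a linear map $f\mapsto\tilde f$ from $L^2$ to $C^1$ such that*

$$\|f-\tilde f\|^2+\varepsilon_n^2\,\mathcal E(\tilde f)\leqslant CQ_n(f).$$

*The probability of moving is bounded below, uniformly in $x$ and $n$.*

*Proof.* Write $\varepsilon=\varepsilon_n$. By (A.3), $\varepsilon^2\|\nabla^2\ln w\|_\infty\leqslant C$. So $w\geqslant c\,(w(x)\wedge w(y))$ on any segment $[x,y]$ of length at most $\varepsilon$. Integrating $\nabla f$ along such segments gives the first claim.

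Let $G=\varepsilon\nabla\ln w$, and put

$$z(x)=x+\frac\varepsilon2\,\frac{G(x)}{\sqrt{1+|G(x)|^2}},\qquad B_x=B(z(x),\varepsilon/8)\subset B(x,\varepsilon).$$

The differential of $z$ is bounded. For $y\in B_x$,

$$\ln w(y)-\ln w(x)\geqslant\tfrac12(|G|-1)-\tfrac18|G|-C\geqslant-C .$$

This proves the last claim.

Let $\tilde f(x)$ be the average of $f$ against a fixed smooth bump function rescaled to $B_x$. Then

$$|\tilde f(x)-f(x)|^2+\varepsilon^2|\nabla\tilde f(x)|^2\leqslant C\varepsilon^{-d}\int_{B_x}\big(f(y)-f(x)\big)^2dy .$$

Multiply by $w(x)\leqslant C\,(w(x)\wedge w(y))$ and integrate over $x$. □

**Proposition 4.1** *The kernels $P_n$ satisfy* (G.1)–(G.3). *For each $j\geqslant1$,*

$$\lambda_{n,j}\geqslant n^{-2s-H_j-o(1)},\qquad\text{and}\qquad\Lambda_{n,j}\leqslant n^{-2s-H_j+o(1)}\ \text{ if }H_j>0 .$$

*Proof.* Condition (G.1) follows from Lemma 4.1 and the bound $w_n\geqslant e^{-Cn}$.

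Since $\gamma<1$, we have $0\leqslant g_n\leqslant Cn^{-1}(1+n^\gamma V)\leqslant C$. Since $Z_n\geqslant n^{-C}$, we have $\pi_n(n^\gamma V>A\ln n)\leqslant Cn^{C-A}$ for every $A$. Hence $\int(n^\gamma V)^2d\pi_n\leqslant C\ln^2n$. For $m\leqslant n\leqslant2m$, we also have $w_n\leqslant w_m$ and $\varepsilon_n\leqslant\varepsilon_m\leqslant2\varepsilon_n$. This proves (G.2).

Write $f=\tilde f+(f-\tilde f)$ and apply Lemma 3.1 to $\tilde f$. Since $n^\gamma\leqslant\varepsilon_n^{-2}$, Lemma 4.1 gives

$$n^\gamma\int Vf^2w_n\leqslant C\ln^2n\,\|f\|_n^2+Cn^{2s}Q_n(f).$$

Use this at time $n-1$ together with the bound on $g_n$. As $n^{2s-1}\to0$, we obtain (G.3).

The functions $f$ for which $\tilde f$ lies in the subspace of Proposition 3.1(i) form a space of codimension at most $j$. On it, $\|f\|^2\preceq(1+T_j)\,\varepsilon_n^{-2}Q_n(f)$. This gives the bound on $\lambda_{n,j}$. The bound on $\Lambda_{n,j}$ follows from Proposition 3.1(ii) and the first claim of Lemma 4.1. □

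### 4.2 Main results

**Theorem 4.1** *Assume* (A.1)–(A.3), *and let $H_j=H_j(\kappa,\gamma)$ be given by* (3.1).

(i) *If $2s+H_1<1$, then*

$$\sup_{\nu_0}\|\nu_n-\pi_n\|_{\rm Var}\leqslant n^{2s+H_1-1+o(1)} .$$

(ii) *If $H_{J+1}<1-2s<H_J$ for some $J\geqslant1$, then the chain has exactly $J+1$ phases. In particular, the laws issued from some two initial distributions never merge, and* (1.1) *fails.*

*One of these cases occurs whenever $1-2s$ differs from the finitely many nonzero $H_j$.*

*Proof.* By Proposition 4.1, case (i) satisfies the hypothesis of Theorem 2.1(i) for every $\alpha\in(2s+H_1,1)$. Case (ii) satisfies the hypothesis of Theorem 2.1(ii) for small $\eta$. The last assertion follows from Theorem 3.1, since $1-2s>0$. □

**Corollary 4.1 (Relaxation)** *Assume* (A.1)–(A.3) *with $\kappa=0$ and $s=\gamma/2$. Put $a_j=H_j(0,1)$. These numbers lie in $[0,d]$ and depend only on $V$. If $\gamma<(1+a_1)^{-1}$, then*

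$$\sup_{\nu_0}\|\nu_n-\pi_n\|_{\rm Var}\leqslant n^{\gamma(1+a_1)-1+o(1)} .$$

*If $(1+a_j)^{-1}<\gamma<(1+a_{j+1})^{-1}$, then the chain has exactly $j+1$ phases.*

*Proof.* By homogeneity, $H_j(0,\gamma)=\gamma a_j$, and (3.2) gives $a_j\leqslant d$. When $\kappa=0$, the function $U$ changes the $\mu_j$ only by bounded factors. □

For $x\in\widetilde\Omega$, let $\rho(x)$ be the local real log canonical threshold of $V$. It is characterized by $\int_Be^{-\vartheta V}=\vartheta^{-\rho(x)+o(1)}$ for all sufficiently small balls $B$ centered at $x$. It is a classical consequence of (F.3) that $\rho$ is lower semicontinuous and takes finitely many values (Watanabe (2009)).

**Corollary 4.2 (Annealing)** *Assume* (A.1)–(A.3) *with $\kappa>0$ and $2s+H_1<1$. Let $\mathcal F$ be the set of minimizers of $F:=\kappa U+\gamma\rho$ on $\widetilde\Omega$. For each neighborhood $O$ of $\mathcal F$, there is $c>0$ such that*

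$$\sup_{\nu_0}\mathrm P(X_n\notin O)=O(n^{-c}).$$

*Moreover, $\mathcal F\subset\widetilde\Omega_{\min}$ when $\gamma/\kappa$ is small enough.*

*Proof.* Let $x\in\widetilde\Omega$ and $\epsilon>0$. Every sufficiently small ball $B$ centered at $x$ satisfies

$$n^{-F(x)-\epsilon}\leqslant w_n(B)\leqslant n^{-F(x)+\epsilon}$$

for large $n$. Compact sets disjoint from $\widetilde\Omega$ have superpolynomially small mass. We may take $O$ open. By lower semicontinuity, $F\geqslant\min F+c$ on $\widetilde\Omega\setminus O$. A finite covering now gives $\pi_n(\Omega\setminus O)=O(n^{-c})$, and Theorem 4.1(i) proves the first claim.

If $x\in\mathcal F$, then $x$ minimizes $U$ on the compact set $\{\rho\leqslant\rho(x)\}$. So $U(x)$ belongs to a finite set that does not depend on $(\kappa,\gamma)$. Also $U(x)-\min_{\widetilde\Omega}U\leqslant(\gamma/\kappa)\max\rho$. For small $\gamma/\kappa$, this forces $x\in\widetilde\Omega_{\min}$. □

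**Note 4.1** By (3.2), if $\kappa>0$ and $\kappa h_1<1$, then Problem 2 is solved at a polynomial rate for all sufficiently small $s$ and all $\gamma\leqslant2s$. If $\kappa h_1>1$, then (1.1) fails for all sufficiently small $s$, apart from the undecided equality cases. Thus the critical height of $U$ on the feasible set governs the cooling rate when the penalty grows slowly. By contrast, $U$ does not appear in the convergence condition of Robini *et al.* (2002).

### 4.3 An example

On the two-dimensional torus, let

$$V(x,y)=\sin^2(y/2)\,\sin^4x+\sin^4(y/2).$$

The feasible set is the circle $\{y=0\}$. The other critical points lie on $\{y=\pi\}$, where $\partial_y^2V<0$. So (A.2) holds.

**Proposition 4.2** *For this $V$, assume* (A.1) *and* (A.3) *with $s=\gamma/2$.*

(i) *Relaxation satisfies* (1.1) *if $\gamma<8/9$. It has exactly two phases if $8/9<\gamma<1$.*

(ii) *Let $U=1-\sin x$, $\gamma<1/3$ and $0<\kappa<\gamma/8$. Then annealing satisfies* (1.1), *but $X_n$ converges in probability to the set $\{(0,0),(\pi,0)\}$, whereas $\widetilde\Omega_{\min}=\{(\pi/2,0)\}$.*

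*Proof.* (i) We compute the $a_j$ with $w=e^{-\vartheta V}$. Put $b(x)=(\vartheta\sin^4x+\vartheta^{1/2})^{-1/2}$. Then $|b'|\leqslant C$, $\int w(x,y)\,dy\asymp b(x)$, and $w\asymp1$ for $|y|\leqslant b(x)$. Moreover,

$$\int b\,dx\asymp\vartheta^{-3/8},\qquad\int b^{-1}dx\asymp\vartheta^{1/2}.$$

Let $\bar f(x)=\int_0^1f(x,ub(x))\,du$. Since $w$ decreases in $|y|$,

$$\|f-\bar f\|^2+\int b\,(\bar f')^2\,dx\leqslant C\,\mathcal E(f).$$

If $\bar f(0)=0$, the Cauchy–Schwarz inequality gives $\int b\bar f^2\leqslant C\vartheta^{1/8}\int b(\bar f')^2$. If also $\bar f(\pi)=0$, then $\int b\bar f^2\leqslant C\int b(\bar f')^2$, because $b$ decreases with the distance to $\{0,\pi\}$. Hence $\mu_1\geqslant c\vartheta^{-1/8}$ and $\mu_2\geqslant c$.

Conversely, take two fixed cutoff functions of $x$ with disjoint supports, equal to $1$ near $0$ and near $\pi$ respectively. Their Rayleigh quotients are $O(\vartheta^{-1/2}/\vartheta^{-3/8})$. So $a_1=1/8$ and $a_2=0$, and Corollary 4.1 applies.

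(ii) The same integrals show that $\rho=3/8$ at $x=0$ and $x=\pi$, and that $\rho=1/2$ elsewhere. Here $h_1=0$, so (3.2) gives $2s+H_1\leqslant3\gamma<1$. At the two exceptional points, $F=\kappa+3\gamma/8<\gamma/2$. At every other feasible point, $F\geqslant\gamma/2$. Corollary 4.2 completes the proof. □

**Note 4.2** The penalty $\sin^2(y/2)$ has the same feasible set. For it, the argument above with $b=\vartheta^{-1/2}$ gives $a_1=0$, so relaxation with $s=\gamma/2$ converges for every $\gamma<1$. The critical schedule therefore depends on how the constraints are written, and not only on the set that they define.
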